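# The price of self-contained subgroup selection: sharp minimax regret with data-driven biomarkers

Claude

*Autonomous unpublished manuscript*

**Abstract.** A subgroup selection is self-contained if it is determined by the data of the units it leaves out. The selected subgroup can then be tested in full, as though it had been pre-specified. We determine the worst-case loss of treatment benefit that this requires, in a trial with $n$ independent units, outcomes in $[0,1]$ and fair-coin assignment. For any $N$ candidate subgroups, we construct a self-contained selection whose expected total effect is at least that of the best candidate minus $\sqrt{(n+1)\log N}$. The selected set need not be a candidate itself. When $\log n\ll\log N\ll n$, this bound is asymptotically optimal in the worst case over classes, including its constant. The optimum for unrestricted selection is $\sqrt{n\log N/2}$, so self-containedness costs half of the sample. For classes of VC dimension $d$, with $d$ and $n/d$ tending to infinity, the worst-case loss is $(1+o(1))\sqrt{\tfrac12 nd\log(n/d)}$, against $O(\sqrt{nd})$ without the restriction. For classes of polynomial entropy the gap can be a power of $n$. The lower bounds hold for every selection, sequential or not, that leaves the selected units exactly randomized. They persist if the analyst may choose freely among a bounded number of such selections.

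## 1 Introduction

A trial with heterogeneous effects is often asked both to find the patients who benefit and to confirm that they do. Using the same data twice generally invalidates the confirmation. Gao (2025) avoids this with *self-contained* selections, which depend only on the unselected units. An ordinary randomization test on the whole selected subgroup is then exact. Chiseling (Cheng, Spector and Janson, 2025) rests on the same principle.

For one biomarker with a monotone effect, this restriction is mild. The analyst reveals units starting from the low end, where nobody benefits, and Gao obtains a cutoff error of order $n^{-1/3}$ up to a logarithm under regularity conditions. When the biomarker must itself be learned, there is no safe place to start. Every unit examined is lost to the subgroup, whether or not it benefits. Gao names this case as a direction for future work and gives a valid procedure for it, without a guarantee on the selected subgroup.

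We ask how close such a method can come to an oracle that knows the best subgroup, and which method comes closest.

### 1.1 Motivating example: rare variants

Suppose a treatment helps everyone except the carriers of a few rare variants, which are hidden in a very long list. With all records in view, the harmful variants are easy to identify. A self-contained analysis must justify its choice from the excluded patients alone. It can exclude many non-carriers in order to find the variants, or it can leave carriers in the subgroup. An idealized version of this example turns out to be the worst case.

### 1.2 Overview of results

Let $\mathcal G$ be a class of candidate subgroups, such as all sets obtained by thresholding a score from a given family. The *regret* of a selection is the total effect in the best candidate minus the expected total effect in the selected set. We prove two results.

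1. **Selection** (Theorem 1). An explicit self-contained procedure has regret at most $\sqrt{(n+1)\log|\mathcal G|}$. It needs bounded outcomes, but no monotonicity, margin condition or outcome model.
2. **Optimality** (Theorem 2). There are classes on which every selection that leaves its subgroup exactly randomized loses almost this much, although the full data identify the benefiting subgroup without error.

Table 1 summarizes the consequences.

**Table 1.** Minimax regret, in the worst case over classes of each type. The asymptotic regimes are given in Theorem 3.

| Candidate class | Unrestricted selection | Self-contained selection |
|---|---|---|
| $N$ subgroups | $\sim\sqrt{\tfrac12 n\log N}$ | $\sim\sqrt{n\log N}$ |
| VC dimension $d$ | $O(\sqrt{nd})$ | $\sim\sqrt{\tfrac12 nd\log(n/d)}$ |
| Entropy $u^{-\gamma}$, $0<\gamma<1$ | $O(\sqrt n)$ | $\asymp n^{(\gamma+1)/(\gamma+2)}$ |

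**Organization.** Section 2 sets up the problem and reviews earlier work. Section 3 describes the method, Section 4 states the theory, and Section 5 discusses its scope. Extensions and proofs are in the Appendix.

**Notations.** We write $[n]=\{1,\dots,n\}$. For $a\in\mathbb R^n$ and $S\subseteq[n]$, let $a(S)=\sum_{i\in S}a_i$ and $a_S=(a_i)_{i\in S}$. The symmetric difference of sets is $\triangle$. Logarithms are natural unless marked otherwise.

## 2 Problem formulation

### 2.1 Potential outcome model

Covariates are treated as fixed. The potential outcomes $W_i=(Y_i(0),Y_i(1))\in[0,1]^2$ are independent across units and have arbitrary laws. Point masses are allowed, so fixed potential outcomes are a special case. The assignments $Z_i$ are independent fair coins, independent of $W$. The *record* of unit $i$ is $O_i=(Z_i,Y_i)$, where $Y_i=Y_i(Z_i)$. Define

$$\tau_i=\mathbb E[Y_i(1)-Y_i(0)],\qquad \Gamma_i=(2Z_i-1)(2Y_i-1).$$

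The scores $\Gamma_i$ are independent, lie in $[-1,1]$, and have means $\tau_i$.

### 2.2 Randomization inference

For a fixed $S$, let $H_S$ be the hypothesis that $Y_i(1)=Y_i(0)$ for all $i\in S$. Let $P_S$ be a randomization p-value for $H_S$ computed from the records $O_S$.

A *selection* $\hat S\subseteq[n]$ is a function of the records and of an independent seed.

**Definition 1** (after Gao, 2025). A selection is *self-contained* if, for every seed, its output is unchanged when the records of the selected units are altered arbitrarily.

A *sequential* selection reveals records one at a time and outputs a set of unrevealed units. Such selections are self-contained, but the converse fails.

Our lower bounds cover a larger family. Let $\pi_S(o;w)$ be the probability that the selection outputs $S$ when the records of $S$ are overwritten by $o$, while the other units have potential outcomes $w_{S^c}$ and are randomized as usual.

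**Definition 2.** The *multiplicity* of a selection is

$$\kappa=\sup_w\sum_{S\subseteq[n]}\sup_o\pi_S(o;w).$$

A selection is *exact* if, for all $w$ and $S$, the event $\{\hat S=S\}$ is independent of $Z_S$ given $W=w$.

Exactness says that the selected subgroup is still a randomized trial. Proposition 1 shows that this is equivalent to $\kappa=1$, and that $\kappa$ is in general a valid Bonferroni factor. Its form resembles maximal leakage (Issa, Wagner and Kamath, 2020).

### 2.3 Benefiting subgroup and regret

The benefit of treating $S$ is $\tau(S)$. For a class $\mathcal G\subseteq2^{[n]}$ defined from the covariates, put

$$\operatorname{Reg}(\hat S)=\max_{G\in\mathcal G}\tau(G)-\mathbb E\,\tau(\hat S),\qquad
\mathcal R_K(\mathcal G)=\inf_{\hat S:\ \kappa\le K}\ \sup\ \operatorname{Reg}(\hat S).$$

The supremum is over the laws in Section 2.1. Thus $\mathcal R_1$ concerns exact selections and $\mathcal R_\infty$ concerns all selections. In neither case must $\hat S$ belong to $\mathcal G$.

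### 2.4 Literature

#### 2.4.1 Policy learning and subgroup selection

Regret is the usual criterion for treatment choice (Manski, 2004). Empirical welfare maximization has the optimal order $\sqrt{nd}$ on VC classes (Kitagawa and Tetenov, 2018), but it uses the records of the subgroup it selects. Reeve, Cannings and Samworth (2023) study minimax selection under a different requirement, that the selected region lie inside a superlevel set of a smooth regression function.

#### 2.4.2 Selective inference

Sample splitting (Cox, 1975) and conditioning on the selection event (Freidling, Zhao and Gao, 2024) accommodate general selections. The procedures of Gao (2025) and Cheng, Spector and Janson (2025) reveal data gradually, as interactive testing does (Lei and Fithian, 2018). Our criterion is a finite-sample version of the utility used for chiseling. To our knowledge, the minimax regret of this family of methods has not been determined.

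Self-contained and sequential selections differ in the way that subcube partitions and decision trees do. The former can be strictly stronger (Kothari, Racicot-Desloges and Santha, 2015), so a lower bound for sequential procedures would not settle the question.

#### 2.4.3 Learning with one-sided feedback

Sequential selection is a form of *apple tasting* (Helmbold, Littlestone and Long, 2000), in which only one of two decisions produces feedback. Once this is noticed, the orders $\sqrt{n\log N}$ and $\sqrt{nd\log n}$ follow from known bandit methods (Auer et al., 2002). Raman et al. (2024) give upper and lower bounds in terms of the Littlestone dimension that differ by a factor $\sqrt{\log n}$. Devale, Phillips and Ramaswami (2026) study rates when the learner chooses the order. They obtain $O(\sqrt{nd})$ for noiseless labels and an oblivious adversary.

Our contributions are the sharp constants and the lower bounds for all exact selections. The algorithm builds on exponential weights and tunes exploration and updating together, in the spirit of Lattimore and Szepesvári (2020). The lower bound uses a version of the strong soft-covering lemma of Goldfeld, Cuff and Permuter (2016), which strengthens a lemma of Wyner (1975).

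## 3 Method

### 3.1 Subgroup selection

Let $N=|\mathcal G|\ge2$ and $\eta=2\sqrt{\log N/(n+1)}$. Since $N\le2^n$, we have $\eta<2$. The procedure keeps a probability vector $\omega$ on $\mathcal G$. The weight

$$p_i=\omega\{G:i\notin G\}$$

acts as a learned biomarker, with large values pointing towards exclusion.

For $p\in(0,1)$ and $v\in(0,2)$, let $x(p,v)$ be the positive solution of

$$pe^{x}+(1-p)e^{-v}=e^{xv/2}.\tag{1}$$

It exists and is unique, because the ratio of the left side to the right is convex in $x$, is below $1$ at $x=0$, and tends to infinity.

**Algorithm 1.**

*Initialization.* Exclude the units that belong to no candidate. Let $A$ be the set of units that belong to some candidates but not all. Take $\omega$ uniform, and draw $j^*$ uniformly from $[n]$.

*Rounds.* For $j=n,n-1,\dots,j^*$, set $v=\eta j/n$ and repeat the following step until the round ends.

1. For $i\in A$, compute $x_i=x(p_i,v)$ and $\rho_i=\eta/(nx_i)$.
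2. With probability $1/(1+\rho(A))$, end the round. Otherwise choose $i\in A$ with probability proportional to $\rho_i$.
3. If a unit $i$ was chosen, reveal its record, exclude it, and remove it from $A$. Then update
$$\omega(G)\ \propto\ \omega(G)\cdot\begin{cases}e^{v\Gamma_i},&i\in G,\\ e^{-x_i\Gamma_i},&i\notin G.\end{cases}$$

*Output.* The set $\hat S$ of units that were not excluded.

There are at most $2n$ steps. Each takes $O(nN)$ operations and at most $n$ scalar root computations. A unit revealed early is missing from most of the possible outputs, and the decreasing rate $v$ weights it accordingly. Appendix A.1 removes the external randomness.

### 3.2 Conditional randomization test

We test $H_{\hat S}$ with the statistic $\Gamma(\hat S)$, redrawing the assignments within $\hat S$ only:

$$P_{\hat S}=\mathbb P^*\Big(\sum_{i\in\hat S}(2Z_i^*-1)(2Y_i-1)\ge\Gamma(\hat S)\Big).\tag{2}$$

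Here the $Z_i^*$ are fresh fair coins.

## 4 Theoretical properties

All results assume the model of Section 2.1.

### 4.1 Validity

**Proposition 1.**

(a) A selection is exact if and only if $\kappa=1$.

(b) Self-contained selections are exact. Any data-dependent choice among $K$ exact selections has $\kappa\le K$.

(c) For an exact selection, $\mathbb P(P_S\le\alpha\mid W,\hat S=S)\le\alpha$ whenever $H_S$ holds. For any selection, $\mathbb P(H_{\hat S}\text{ holds and }\kappa P_{\hat S}\le\alpha\mid W)\le\alpha$.

Conditional validity for self-contained selections is due to Gao (2025).

### 4.2 Power analysis

**Theorem 1.** For every class of $N\ge2$ subgroups, Algorithm 1 is self-contained and

$$\operatorname{Reg}(\hat S)\le\sqrt{(n+1)\log N}.$$

Moreover, for $\alpha\in(0,1)$ and the p-value (2),

$$\mathbb E\big[\tau(\hat S)\,\mathbf 1\{P_{\hat S}\le\alpha\}\big]\ \ge\ \max_{G\in\mathcal G}\tau(G)-\sqrt{(n+1)\log N}-\sqrt n\,\big(1+\sqrt{2\log(1/\alpha)}\big).$$

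The second bound counts the benefit only when the test confirms it. For fixed $\alpha$ and large $N$, confirmation adds a loss of smaller order.

### 4.3 Optimality

For $G^*\subseteq[n]$ and $\Delta\in(0,1)$, let $\mathbb P_{G^*}$ be the following model with binary outcomes. Each unit has $(Y_i(0),Y_i(1))\in\{(0,1),(1,0)\}$, with $\tau_i=\Delta$ on $G^*$ and $\tau_i=-\Delta$ elsewhere. Then $G^*$ is the benefiting subgroup, and

$$\tau(G^*)-\tau(\hat S)=\Delta\,|\hat S\triangle G^*|.$$

**Theorem 2.** For every $\varepsilon\in(0,1)$ there are constants $\Delta,C>0$ with the following property. Suppose $H/\log n\to\infty$ and $H/n\to0$. For all large $n$ there is a class $\mathcal G$ such that:

(i) $\log|\mathcal G|\le H$, $\ \operatorname{VC}(\mathcal G)\le(2+\varepsilon)H/\log(n/H)$, and $|G^c|\le C\sqrt{nH}$ for all $G\in\mathcal G$.

(ii) Under $\mathbb P_{G^*}$, the maximizer of $\Gamma(G)$ over $\mathcal G$ equals $G^*$ with probability tending to one, uniformly in $G^*\in\mathcal G$.

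(iii) For every selection of multiplicity at most $K$, some $G^*\in\mathcal G$ satisfies
$$\mathbb P_{G^*}\Big(\tau(G^*)-\tau(\hat S)\ge(1-\varepsilon)\sqrt{nH}\Big)\ \ge\ 1-CK\sqrt{H/n}.$$

In this example the class is correctly specified and the effect is bounded away from zero. The loss comes entirely from the restriction on the selection. It remains with probability tending to one for any multiplicity $K=o(\sqrt{n/H})$.

**Theorem 3** (The price of self-contained selection). Fix $1\le K<\infty$ and let $n\to\infty$.

(a) If $\log N/\log n\to\infty$ and $\log N/n\to0$, then
$$\sup_{|\mathcal G|\le N}\mathcal R_K(\mathcal G)\sim\sqrt{n\log N},\qquad \sup_{|\mathcal G|\le N}\mathcal R_\infty(\mathcal G)\sim\sqrt{\tfrac12n\log N}.$$

(b) If $d\to\infty$ and $n/d\to\infty$, then
$$\sup_{\operatorname{VC}(\mathcal G)\le d}\mathcal R_K(\mathcal G)\sim\sqrt{\tfrac12nd\log(n/d)},\qquad \sup_{\operatorname{VC}(\mathcal G)\le d}\mathcal R_\infty(\mathcal G)=O(\sqrt{nd}).$$

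(c) Fix $\gamma\in(0,1)$. Let $\mathfrak E_\gamma$ consist of the classes that, for every $u\in(0,1]$, are covered by at most $\exp(u^{-\gamma})$ Hamming balls of radius $un$. Then
$$\sup_{\mathcal G\in\mathfrak E_\gamma}\mathcal R_K(\mathcal G)\asymp n^{(\gamma+1)/(\gamma+2)},\qquad \sup_{\mathcal G\in\mathfrak E_\gamma}\mathcal R_\infty(\mathcal G)=O(\sqrt n).$$

In each case, deterministic sequential selections achieve the stated asymptotics for $\mathcal R_K$.

By (a), an exact selection needs $2n$ units to match the worst-case regret per unit that an unrestricted selection achieves with $n$. The last assertion shows that non-sequential rules and external randomization do not reduce this cost.

## 5 Discussion

Keeping the whole selected subgroup available for an exact test has a worst-case cost that can be computed and attained. It is a factor of two in sample size for large finite classes, an unbounded factor for VC classes, and a slower rate for classes of polynomial entropy.

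The results have three limits. First, the lower bounds are worst cases over classes, and a particular class may cost much less. A formula for $\mathcal R_1(\mathcal G)$ for each class remains open. Second, the sharp constants refer to fair-coin assignment and outcomes in $[0,1]$. Third, Algorithm 1 takes time linear in $N$, and its output need not have a simple description in terms of covariates. Appendix A.2 converts it into a randomized rule for future patients.

The lower bounds also show what must be given up to do better. They do not apply to a procedure that reports a subgroup containing its training units and tests only the held-out part. Nor do they apply to selections that leave the subgroup only approximately randomized in total variation.

## A Method extensions

### A.1 Deterministic selection

**Proposition 2.** For every class of $N$ subgroups, there exists a deterministic sequential selection with regret at most $\sqrt{(n+1)\log N}+4\log_2n+5$.

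The selection uses the assignments of a few revealed units to index a fixed table of seeds. The table is shown to exist by the argument of Newman (1991).

### A.2 A rule for future patients

Suppose the units are i.i.d., with covariates $X_i$ and conditional effect $\tau(X_i)$. Let $\mathcal G$ be a list of $N\ge 2$ regions of the covariate space, with $\log N\le n$.

Run Algorithm 1 in continuous time: rounds end at rate $1$, and unit $i$ is revealed at rate $\rho_i$. The same formula defines a rate $\rho_t(X)$ at every covariate value. We take this rate to be $0$ if all regions contain $X$ and $\infty$ if none does. Let

$$\hat f(X)=\exp\Big(-\int\rho_t(X)\,dt\Big),$$

where the integral runs over the duration of the algorithm.

**Proposition 3.** For a new patient with covariates $X$,
$$\max_{G\in\mathcal G}\mathbb E[\tau(X)\mathbf 1\{X\in G\}]-\mathbb E[\tau(X)\hat f(X)]\le\frac{\sqrt{(n+1)\log N}}{n}.$$

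## B Proofs

We use the inequalities of Hoeffding, Bernstein and Chernoff, and Dudley's entropy bound, in their standard forms (Boucheron, Lugosi and Massart, 2013).

### B.1 Proof of Proposition 1

(a) Let $o(z,w)$ denote the records of $S$ produced by the assignments $z$ and potential outcomes $w$. Since $Z_S$ and $Z_{S^c}$ are independent,

$$\mathbb P(\hat S=S\mid Z_S=z,W=w)=\pi_S(o(z,w);w).$$

Averaging over $z$ and summing over $S$ gives $1$. So $\kappa\ge1$, and $\kappa=1$ forces this probability to be constant in $z$, which is exactness.

Conversely, suppose the selection is exact, and recall that $\pi_S$ does not depend on $w_S$. Consider two record vectors that differ at a single unit and give that unit opposite assignments. They arise from a common $w_S$, so they have the same value of $\pi_S$. Any two record vectors are connected by a chain of such changes. Hence $\pi_S(o;w)=\mathbb P(\hat S=S\mid W=w)$ for all $o$, and $\kappa=1$.

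(b) For a self-contained selection, $\pi_S(o;w)$ does not depend on $o$. For a choice among $K$ selections, $\pi_S$ is at most the sum of their $K$ functions $\pi_S$.

(c) Under exactness, $Z_S$ is still uniform given $W$ and $\hat S=S$. In general, the probability in question is at most
$$\sum_{S:\,H_S\text{ holds}}\mathbb P(P_S\le\alpha/\kappa\mid W)\,\sup_o\pi_S(o;W)\le\alpha.\qquad\blacksquare$$

### B.2 Proof of Theorem 1

**Lemma 1.** If $x=x(p,v)$ and $g\in[-1,1]$, then $pe^{-xg}+(1-p)e^{vg}\le e^{xv/2}$.

*Proof.* Call the left side $F(g)$. It is convex, and $F(-1)=e^{xv/2}$ by (1). So it suffices to bound $F(1)$. Expanding gives

$$(e^v-e^{-x})F(-1)+(e^x-e^{-v})F(1)=2\sinh(x+v).$$

The two coefficients are positive and sum to $2\sinh x+2\sinh v$. A weighted average of $F(-1)$ and $F(1)$ therefore equals

$$\frac{\sinh(x+v)}{\sinh x+\sinh v}=\frac{\cosh\frac{x+v}2}{\cosh\frac{x-v}2}=\exp\int_{|x-v|/2}^{(x+v)/2}\tanh t\,dt\ \le\ e^{xv/2},$$

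where we used $\tanh t\le t$. Since $F(-1)=e^{xv/2}$, it follows that $F(1)\le e^{xv/2}$. $\blacksquare$

The algorithm is sequential, so it is self-contained.

*A bound for fixed scores.* Fix $\Gamma\in[-1,1]^n$ and $G\in\mathcal G$. Imagine running all $n$ rounds. Let $S_j$ be the set of units not yet excluded at the end of round $j$, so that $\hat S=S_{j^*}$.

A unit revealed in round $j$ is missing from exactly $S_j,\dots,S_1$. Also, $S_j\setminus G$ equals $A\setminus G$ at the end of round $j$. Therefore

$$\frac\eta n\sum_{j=1}^n\{\Gamma(G)-\Gamma(S_j)\}=\sum_{\text{reveals}}v\,\Gamma_i\mathbf 1\{i\in G\}-\sum_{\text{round ends}}\frac\eta n\,\Gamma(A\setminus G),\tag{3}$$

with $v$ and $A$ evaluated at the step concerned.

Condition on the past before one step. Since $\eta/n=\rho_ix_i$, the expected contribution of this step to (3) is

$$\sum_{i\in A}\frac{\rho_i}{1+\rho(A)}\Big[v\Gamma_i\mathbf 1\{i\in G\}-x_i\Gamma_i\mathbf 1\{i\notin G\}\Big].$$

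The bracket is the logarithm of the factor applied to $\omega(G)$ when $i$ is revealed. By Lemma 1, the normalizing constant of that update is at most $e^{x_iv/2}$. So the bracket is at most the increase in $\log\omega(G)$ plus $x_iv/2$. The expected contribution is thus at most

$$\mathbb E[\text{increase in }\log\omega(G)]+\frac1{1+\rho(A)}\cdot\frac{|A|\,\eta v}{2n}.$$

Here $1/(1+\rho(A))$ is the probability that the round ends at this step, and $|A|\le n$.

Now sum over the steps, of which there are at most $2n$. The total increase in $\log\omega(G)$ is at most $\log N$, and each round ends exactly once. Dividing by $\eta$ gives

$$\Gamma(G)-\mathbb E[\Gamma(\hat S)\mid\Gamma]\le\frac{\log N}\eta+\sum_{j=1}^n\frac{\eta j}{2n}=\frac{\log N}\eta+\frac{\eta(n+1)}4=\sqrt{(n+1)\log N}.\tag{4}$$

*Regret.* By self-containedness, the event $\{i\in\hat S\}$ is determined by the seed and the records of the other units. It is therefore independent of $\Gamma_i$, and $\mathbb E\,\Gamma(\hat S)=\mathbb E\,\tau(\hat S)$. Taking expectations in (4) proves the first claim.

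*Confirmed benefit.* Let $t_\alpha=\sqrt{2n\log(1/\alpha)}$. By Hoeffding's inequality, $\Gamma(\hat S)\ge t_\alpha$ implies $P_{\hat S}\le\alpha$. Given $\hat S=S$, the records in $S$ keep their original law. So if $\tau(S)=t_\alpha+u$ with $u\ge0$, the test fails to reject with probability at most $e^{-u^2/(2n)}$. Hence, for every $S$,

$$\tau(S)\,\mathbb P(P_S>\alpha\mid\hat S=S)\le t_\alpha+\sup_{u\ge0}ue^{-u^2/(2n)}\le t_\alpha+\sqrt n.$$

Averaging over $S$ proves the second claim. $\blacksquare$

### B.3 Proofs of Propositions 2 and 3

*Proposition 2.* Let $k=\lceil4\log_2n\rceil+2$. Regret never exceeds $n$, so we may assume $k<n$. Reveal and exclude the first $k$ units, at a cost of at most $k$. Restrict $\mathcal G$ to the remaining units, and round their scores to multiples of $1/n$, at a cost of at most $1/2$. If only one candidate remains, output it.

Otherwise, consider Algorithm 1 on the remaining units. For each rounded vector $\tilde\Gamma$, the quantity $\max_G\tilde\Gamma(G)-\tilde\Gamma(\hat S)$ lies in $[-n,n]$. By (4), its mean over the seed is at most $\sqrt{(n+1)\log N}$. Its average over $2^k$ independent seeds exceeds this mean by more than $1$ with probability at most

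$$\exp\{-2^k/(2n^2)\}\le e^{-2n^2}<(2n+1)^{-n}.$$

There are at most $(2n+1)^n$ rounded vectors, so one table of $2^k$ seeds works for all of them. Index this table by $(Z_1,\dots,Z_k)$, which is uniform and independent of the remaining records. The total added regret is at most $k+3/2$. $\blacksquare$

*Proposition 3.* Add the new patient as unit $n+1$, keeping $\eta$ and the number of rounds unchanged. This unit does not affect the others until it is revealed. So it is retained with conditional probability $\hat f(X_{n+1})$. By exchangeability, the enlarged run has expected benefit $(n+1)\mathbb E[\tau(X)\hat f(X)]$. The proof of (4), now with $|A|\le n+1$, bounds its regret by $(1+1/n)\sqrt{(n+1)\log N}$. Divide by $n+1$. $\blacksquare$

### B.4 A soft-covering lemma

A *$p$-random set* contains each unit independently with probability $p$. We write $B(i)=\mathbf 1\{i\in B\}$. The next lemma says that, on a limited number of coordinates, a long list of $p$-random sets imitates a fresh one.

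**Lemma 2.** Fix $\delta\in(0,1/4]$ and let $h/\log n\to\infty$. For $p\in(0,1)$ and $a_0,a_1\in[-\delta,\delta]$, put

$$a=(1-p)a_0+pa_1,\qquad \iota=\tfrac12\,p(1-p)(a_0-a_1)^2.$$

Fix $R\subseteq[n]$ with $|R|\,\iota\le e^{-10\delta}h$, fix $\xi\in\{\pm1\}^R$, and define

$$\Lambda(B)=\prod_{i\in R}\frac{1+a_{B(i)}\xi_i}{1+a\xi_i}.$$

Draw at least $e^h/3$ independent $p$-random sets. For large $n$, uniformly in $p,a_0,a_1,R,\xi$, the average of $\Lambda$ over these sets is at least $1-1/n$, except with probability at most $e^{-n^2}$.

*Proof.* Let $\lambda=(1+\delta)/(1-\delta)$, so that $\lambda^4\le e^{9\delta}$. Each factor of $\Lambda$ has mean $1$ and lies in $[\lambda^{-1},\lambda]$.

Let $\tilde{\mathbb P}$ be the law of a $p$-random set tilted by $\Lambda$. Under $\tilde{\mathbb P}$, the $B(i)$ for $i\in R$ are independent Bernoulli variables with parameters $p_i'=p(1+a_1\xi_i)/(1+a\xi_i)$. These satisfy

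$$|p_i'-p|\le\lambda\, p(1-p)|a_0-a_1|.$$

The $i$th term of $\log\Lambda$ has mean $\mathrm{KL}(p_i'\,\|\,p)$. For $u$ between $p$ and $p_i'$ we have $u(1-u)\ge p(1-p)/\lambda^2$, so Taylor's theorem bounds this mean by $\lambda^4\iota$. The term has range at most $|a_0-a_1|/(1-\delta)\le1$ and variance at most $2\lambda^4\iota$.

Thus $\log\Lambda$ has mean at most $e^{-\delta}h\le(1-7\delta/8)h$ and variance at most $2h$. With $b=e^{(1-\delta/2)h}$, Bernstein's inequality gives

$$\mathbb E[\Lambda\mathbf 1\{\Lambda\le b\}]=\tilde{\mathbb P}(\Lambda\le b)\ge1-e^{-\delta^2h/30}\ge1-\frac1{2n}.$$

The truncated variables lie in $[0,b]$. By the multiplicative Chernoff bound, their average falls below $1-1/(2n)$ times its mean with probability at most $\exp\{-e^{\delta h/2}/(48n^2)\}$. This is at most $e^{-n^2}$ for large $n$. $\blacksquare$

### B.5 Proof of Theorem 2

The harmful set will be a union of $L$ sets, drawn from lists of increasing length. We show that finding the $l$th set requires excluding a number of benefiting units proportional to $l$.

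A non-sequential rule cannot be stopped halfway to measure what it has learned. Instead we plant many harmful sets at once. A rule that could find any one of them cheaply would then have to find too many of them simultaneously.

**Step 1: the class.** Fix $\delta\in(0,1/4]$ and an integer $L$, to be chosen from $\varepsilon$ at the end. Constants below depend only on $\delta$ and $L$. Put

$$\Delta=\frac\delta2,\qquad h=\frac{2H}{L(L+1)},\qquad p=\frac{e^{-6\delta}}\Delta\sqrt{\frac h{2n}},\qquad m=pn,\qquad M=\Big\lfloor\frac\delta{2p}\Big\rfloor.$$

Then $p\to0$, $m\asymp\sqrt{nH}$, $H=o(m)$ and $M\asymp\sqrt{n/H}$.

For $t\in[M]$ let $\Delta_t=2\Delta(1-p)^{1-t}-\Delta$. Since $(1-p)^{-M}\le e^\delta$,

$$\Delta_1=\Delta,\qquad(1-p)\Delta_t-p\Delta=\Delta_{t-1},\qquad\Delta_t+\Delta\le2\Delta e^\delta,\qquad 0<\Delta_t\le\delta.\tag{5}$$

For $l\in[L]$, let $\mathcal B_l$ be a list of $N_l=\lfloor e^{lh}\rfloor$ independent $p$-random sets, which we call *codewords*. Define

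$$\mathcal G=\{(B^1\cup\dots\cup B^L)^c:\ B^l\in\mathcal B_l\}.$$

Then $\log|\mathcal G|\le\sum_llh=H$. With probability tending to one, the lists have the following three properties.

**(P1)** *Every codeword has size within $(1\pm\delta)m$. Any two codewords share at most $C_0H$ units.*

This follows from Chernoff's bound and a union bound. There are at most $Le^H$ codewords, $H=o(m)$, and an intersection has mean $p^2n=O(H)$.

**(P2)** *For all $l\in[L]$, $2\le t\le M$, $|R|\le lm$ and $\xi\in\{\pm1\}^R$,*

$$\frac1{N_l}\sum_{B\in\mathcal B_l}\ \prod_{i\in R\cap B}(1-\Delta\xi_i)\prod_{i\in R\setminus B}(1+\Delta_t\xi_i)\ \ge\ \Big(1-\frac1n\Big)\prod_{i\in R}(1+\Delta_{t-1}\xi_i).$$

Apply Lemma 2 with $a_1=-\Delta$, $a_0=\Delta_t$, and $lh$ in place of $h$. By (5), $a=\Delta_{t-1}$ and

$$|R|\,\iota\le lm\cdot2p\Delta^2e^{2\delta}=e^{-10\delta}lh.$$

A union bound over at most $LM3^n$ cases proves (P2).

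**(P3)** $\operatorname{VC}(\mathcal G)\le(2+2\delta+o(1))H/\log(n/H)$.

Let $\beta=\log(1/p)\sim\frac12\log(n/H)$, and note that both $\beta$ and $H/\beta$ tend to infinity. Put

$$k_l=\lceil(1+\delta)lh/\beta\rceil,\qquad r=\lceil4L(L+1)/\delta\rceil,\qquad k=\sum_lk_l+rL.$$

Then $k\sim(1+\delta)H/\beta=o(H)$. Given a set $V$ of size $k$, call $B\in\mathcal B_l$ *heavy* if $|B\cap V|\ge k_l$. The probability that $\mathcal B_l$ has at least $r$ heavy codewords is at most

$$(N_l\,2^kp^{k_l})^r\le e^{-r\delta h/2}\le e^{-4H}.$$

There are at most $(en/k)^k\le e^{3H}$ sets $V$. So, with probability tending to one, every $V$ has fewer than $r$ heavy codewords in each list.

Delete from $V$ one point of each heavy codeword, leaving a set $V'$ with $|V'|\ge\sum_lk_l$. If $V'=V\cap(B^1\cup\dots\cup B^L)$, then no $B^l$ is heavy, which gives $|V'|<\sum_lk_l$. This contradiction shows that $V$ is not shattered, and proves (P3).

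Fix lists satisfying (P1)–(P3). They give (i) once $\delta$ is small.

By (P1), each codeword has at least $(1-2\delta)m$ units outside the union of any $L$ other codewords. So distinct members of $\mathcal G$ differ in at least $m/2$ units. By Hoeffding's inequality, some $G\ne G^*$ has $\Gamma(G)\ge\Gamma(G^*)$ with probability at most $e^{H-\Delta^2m/4}\to0$. This proves (ii).

**Step 2: what multiplicity implies.** In the models $\mathbb P_{G^*}$, the potential outcomes $w(\xi)$ are determined by the independent signs $\xi_i=Y_i(1)-Y_i(0)=\Gamma_i$. Write $\hat R=\hat S^c$ for the excluded set, and let

$$q_R(\xi)=\sup_o\pi_{R^c}(o;w(\xi)).$$

This function is nonnegative and depends only on $\xi_R$. For every $\xi$,

$$\mathbb P(\hat R=R\mid\xi)\le q_R(\xi),\qquad\sum_Rq_R(\xi)\le K.\tag{6}$$

We use no other property of the selection.

Draw $B^l$ uniformly from $\mathcal B_l$, independently over $l$. Put $B=\bigcup_lB^l$ and $G^*=B^c$.

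**Step 3: no codeword can be found cheaply.** Fix $l$ and condition on $D=\bigcup_{l'\ne l}B^{l'}$. Say that a set $R$ *catches* a codeword $A\in\mathcal B_l$ if

$$|R\setminus(D\cup A)|\le lm\qquad\text{and}\qquad|(R\cap A)\setminus D|\ge\delta m.$$

We claim that

$$\theta:=\mathbb P(\hat R\text{ catches }B^l\mid D)\le C_1K/M.\tag{7}$$

First, any $R$ catches fewer than $c=\lceil(L+3)/\delta\rceil$ codewords. Indeed, if it catches one, then $|R\setminus D|\le(L+2)m$. If it caught $c$ of them, then (P1) and inclusion–exclusion would give

$$|R\setminus D|\ge c\delta m-c^2C_0H>(L+2)m.$$

Next, let $\mathbb E^t_U$ denote expectation when the $\xi_i$ are independent, with mean $-\Delta$ on $D\cup U$ and mean $\Delta_t$ elsewhere. The true law given $B^l=A$ corresponds to $\mathbb E^1_A$.

Suppose $|R\setminus(D\cup U)|\le lm$. Since $q_R$ is nonnegative and depends only on $\xi_R$, applying (P2) to $R\setminus(D\cup U)$ gives

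$$\frac1{N_l}\sum_{A\in\mathcal B_l}\mathbb E^t_{U\cup A}\,q_R\ \ge\ \Big(1-\frac1n\Big)\mathbb E^{t-1}_U\,q_R,\qquad2\le t\le M.\tag{8}$$

Let $A_1,\dots,A_M$ be independent uniform draws from $\mathcal B_l$, and let $\bar A$ be their union. Suppose $R$ catches $A_1$. Then (8) applies to every $U\supseteq A_1$. Averaging over $A_M,A_{M-1},\dots,A_2$ in turn, and using $(1-1/n)^M\ge1/2$, we get

$$\mathbb E_{A_2,\dots,A_M}\,\mathbb E^M_{\bar A}\,q_R\ \ge\ \tfrac12\,\mathbb E^1_{A_1}q_R.$$

Together with the first inequality in (6), this yields

$$\theta\le2\,\mathbb E_{A_1,\dots,A_M}\sum_R\mathbf 1\{R\text{ catches }A_1\}\ \mathbb E^M_{\bar A}\,q_R.$$

By symmetry, the same holds with any $A_j$ in the indicator. Summing over $j$ and using the second inequality in (6),

$$M\theta\le2K\ \mathbb E\max_R\#\{j:R\text{ catches }A_j\}\le2K\big(c+M^3/N_l\big).$$

The last term accounts for repeated draws, which occur with probability at most $M^2/N_l$. Since $h/\log n\to\infty$, we have $M^3/N_l\to0$. This proves (7).

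**Step 4: counting errors.** By (7), with probability at least $1-LC_1K/M\ge1-CK\sqrt{H/n}$, the set $\hat R$ catches none of $B^1,\dots,B^L$. Work on this event. Let $F=|\hat R\setminus B|$ be the number of benefiting units that were excluded.

At least $(L-F/m)_+$ indices $l$ satisfy $lm\ge F$. For each of them, the first condition for catching $B^l$ holds, so the second must fail. The private part $B^l\setminus\bigcup_{l'\neq l}B^{l'}$ has at least $(1-2\delta)m$ units, so at least $(1-3\delta)m$ of them were selected. These private parts are disjoint. Therefore

$$|\hat S\triangle G^*|\ge F+(1-3\delta)(Lm-F)_+\ge(1-3\delta)Lm,$$

and

$$\tau(G^*)-\tau(\hat S)\ge(1-3\delta)\,\Delta Lm=(1-3\delta)\,e^{-6\delta}\sqrt{\frac L{L+1}}\ \sqrt{nH}.$$

Choose $\delta$ small and $L$ large, so that the coefficient of $\sqrt{nH}$ is at least $1-\varepsilon$. The probability bound holds on average over $G^*$, so it holds for some $G^*\in\mathcal G$. This proves (iii). $\blacksquare$

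*Remark.* For exact selections, the resulting lower bound on regret also holds over fixed potential outcomes. In that case $\mathbb P(i\in\hat S\mid\xi)$ does not depend on $\xi_i$, so $\mathbb E\,\xi(\hat S)=\mathbb E\,\tau(\hat S)$. Also $\mathbb E\max_G\xi(G)\ge\tau(G^*)$. Hence some realization of $\xi$ has at least the same regret.

### B.6 Proof of Theorem 3

*Upper bounds on $\mathcal R_K$.* Part (a) is Proposition 2. For (b) and (c), apply that proposition to the centres of a Hamming cover of radius $un$. This adds at most $un$ to the regret.

Haussler (1995) shows that a class of VC dimension $d$ has such a cover of size at most $e(d+1)(2e/u)^d$. With $u=\sqrt{d/n}$, the logarithm of this size is $\frac12d\log(n/d)+O(d)$, which gives (b). For (c), take $u=n^{-1/(\gamma+2)}$.

*Lower bounds on $\mathcal R_K$.* The loss in Theorem 2 is nonnegative. So its class satisfies

$$\mathcal R_K(\mathcal G)\ge(1-\varepsilon-o(1))\sqrt{nH}.$$

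For (a), take $H=\log N$ and let $\varepsilon\downarrow0$.

For (b), take $H=d\log(n/d)/(2+2\varepsilon)$. Then $H/n\to0$. Treating $d\le\sqrt n$ and $d>\sqrt n$ separately shows that $H/\log n\to\infty$. Since $\log(n/H)\sim\log(n/d)$, the class has VC dimension at most $d$ for large $n$. Let $\varepsilon\downarrow0$.

For (c), take $\varepsilon=1/2$ and $H=c'n^{\gamma/(\gamma+2)}$. If $u\ge C\sqrt{H/n}$, a single ball around $[n]$ covers the class. For smaller $u$,

$$u^{-\gamma}\ge C^{-\gamma}(n/H)^{\gamma/2}\ge H\ge\log|\mathcal G|,$$

provided $c'$ is small. So the class belongs to $\mathfrak E_\gamma$.

*Upper bounds on $\mathcal R_\infty$.* Select a maximizer of $\Gamma(G)$ over $\mathcal G$. Its regret is at most

$$\mathbb E\max_G(\Gamma-\tau)(G)=\mathbb E\max_G\sum_i(\Gamma_i-\tau_i)\big(\mathbf 1\{i\in G\}-\tfrac12\big).$$

Each sum on the right is sub-Gaussian with variance proxy $n/4$. The expected maximum is therefore at most $\sqrt{\frac12n\log N}$, as required in (a).

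The increment between $G$ and $G'$ has variance proxy $|G\triangle G'|$. Dudley's bound then gives $O(\sqrt{nd})$ in (b), by Haussler's estimate. In (c) it gives $O\big(\sqrt n\int_0^1s^{-\gamma}ds\big)=O(\sqrt n)$.

*Lower bound on $\mathcal R_\infty$ in (a).* Fix $\delta\in(0,1/4]$, put $h=\log N$, and define $\Delta$ by $n\Delta^2/2=e^{-10\delta}h$. Then $\Delta\to0$. Let $\mathcal G$ be a list of $N$ independent $\frac12$-random sets.

With probability tending to one, for every unit $i$ and every $b\in\{0,1\}$, at least $(\frac12-\frac1n)N$ members have $G(i)=b$. Condition on the $i$th coordinates and apply Lemma 2 to these members, with $R=[n]\setminus\{i\}$, $a_1=\Delta$ and $a_0=-\Delta$. A union bound yields a list for which

$$\frac1N\sum_{G:\,G(i)=b}\mathbb P_G(\xi)\ \ge\ \Big(\frac12-\frac1n\Big)\Big(1-\frac1n\Big)(1-\Delta)\,2^{-n}\qquad\text{for all }i,b,\xi.$$

Draw $G^*$ uniformly from this list. Given $\xi$, the records carry no further information about $G^*$. Summing the display over $\xi$ shows that any selection misclassifies each unit with probability at least $\frac12-o(1)$. Its average regret is therefore at least

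$$\big(\tfrac12-o(1)\big)\,n\Delta=(1-o(1))\,e^{-5\delta}\sqrt{\tfrac12n\log N}.$$

Letting $\delta\downarrow0$ completes the proof. $\blacksquare$
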